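# A universal reward for decentralized learning of density patterns in smart active matter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which collective behaviors can a swarm learn by copying policies between neighbors, and with which reward? We answer both questions for positive, continuously differentiable, time-dependent target densities on a torus. The agents diffuse, and their unknown drift is a bounded Lipschitz function of their own policy and of the configuration of the swarm. We prove that a target can be learned on a finite time interval if and only if an omniscient central controller can impose it. One explicit reward suffices, built from the agent's drift velocity and the local ratio of actual to target density. The proof treats the stochastic agent-based model with fast teaching, short memory and jump mutations, and needs a number of agents polynomial in the inverse accuracy. The error bound is uniform in time if the physical interactions are weak or can be compensated by the policies. For the kinetic equation with a sufficiently soft teaching rule, the same reward gives an entropy inequality at every teaching rate. As a consequence, non-interacting agents that start evenly spread over finitely many policies, without mutations, converge to a division of labor producing a static target whenever one exists.

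---

Robots in a swarm can improve their behavior by adopting the control parameters of more successful neighbors [1,2]. Jung, Ozawa and Bertin [3] described this mechanism by a kinetic theory in which a teaching event plays the part of a collision. Their theory has since been extended to noisy memories and overlapping time scales [4], and to time-dependent target velocities [5]. These works start from a given reward and compute the resulting policy dynamics, in models without physical interactions.

A designer needs the opposite direction: given a collective behavior, find an individual reward that produces it. Ref. [3] singles out this inverse problem as a crucial open question. Individual and collective success need not coincide [6]. Moreover, learning is useful precisely when the designer does not know what each policy does, so the reward should not depend on that knowledge.

Control theory provides local feedback laws that steer the density of a swarm [7–9], typically by prescribing velocities that the agents are assumed able to realize. Here the available velocities are unknown. They may form a finite set, vary in space, and depend on the other agents. A target density fixes the current only up to a divergence-free field, and the designer does not know which of these currents the agents can carry.

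In this Letter, we solve the inverse problem for regular target densities and diffusing agents with Lipschitz mean-field interactions. We show that fast local imitation, with a reward independent of the physics, achieves on finite time intervals every such target that central control can achieve. We then prove an H-theorem for the kinetic equation, which gives guarantees for slow teaching as well.

Several ideas come from earlier work. Greedy descent of a distance to the target underlies Blackwell approachability [10], extremal aiming [11] and back-pressure routing [12]. Density-error gradients are used as commanded velocities in Refs. [7,8]. Relative entropy is the classical Lyapunov function of replicator dynamics [13], and it also bounds regret [14] and fitness flux [15]. Payoff design in well-mixed populations is studied in Ref. [16], replicator dynamics coupled to motion in Ref. [17], and resource matching by mixtures of dispersal strategies, with births and deaths, in Ref. [18]. In our setting agents are conserved, they know the outcome of no policy other than those they encounter, and policies are transported by the motion they control.

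*Agent-based model* – We consider $N$ agents with configurations $X_i\in\mathbb T=\mathbb R^d/\mathbb Z^d$ and empirical measure $\rho^N_t=N^{-1}\sum_i\delta_{X_i(t)}$. A configuration may include a heading as well as a position, and "neighbor" means close in all coordinates. Agent $i$ has a policy $\mathcal P_i$ in a compact metric space $\Pi$ and a scalar memory $\mathcal M_i$. They obey

$$dX_i=V_i\,dt+\sqrt{2D}\,dB_i,\qquad V_i=V(\mathcal P_i,X_i,t,\rho^N_t),\tag{1}$$

$$\tau_{\mathcal M}\,\dot{\mathcal M}_i=G_i-\mathcal M_i .\tag{2}$$

Here $D>0$, the $B_i$ are independent Brownian motions, and $G_i$ is the processed information that we have to design. The reward is the memory itself. As in Ref. [3], an agent can measure its own drift $V_i$.

Agent $i$ replaces its policy and memory by those of agent $j$ at rate

$$\lambda_T\,K\!\Big(\frac{X_i-X_j}{r}\Big)\Big(1+\tanh\big[\alpha_T(\mathcal M_j-\mathcal M_i)\big]\Big).\tag{3}$$

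The kernel $K$ is even, Lipschitz and $[0,1]$-valued. It equals $1$ for $|x|\le 1/2$ and $0$ for $|x|\ge1$. We allow any $\alpha_T\in(0,\infty]$, where $\alpha_T=\infty$ replaces the hyperbolic tangent by the sign. The typical teaching rate per agent is of order $\Lambda=N\lambda_Tr^d$. Mutations are jumps: at rate $\lambda_{\rm mut}$, an agent redraws its policy from a probability measure $\nu$.

Let $W_1$ denote the Wasserstein distance. We assume the following, for some $A\ge1$ and $k\ge0$.

- **(A1)** $|V|\le A$, and $V(p,x,t,m)$ is $A$-Lipschitz in each argument, with the distance $W_1$ for $m$.
- **(A2)** Every ball of radius $a\le1$ in $\Pi$ has $\nu$-measure at least $a^k/A$.
- **(A3)** The target $\rho^*_t(x)$, $t\ge0$, is a $C^1$ family of probability densities with $1/A\le\rho^*\le A$ and $|\nabla\rho^*|,|\partial_t\rho^*|\le A$.

Assumption (A1) covers external flows, smooth pair forces and torques, and smooth quorum sensing. The drift may depend on the configurations of other agents, but not directly on their policies. Assumption (A2) covers finite sets and $k$-dimensional boxes. Initial configurations are independent with a density $\rho_0\le A$, initial policies are arbitrary, and initial memories are zero.

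*Controllable targets* – A central controller knows $V$, observes the whole past of the swarm, and sets all policies at will. Thus it may use any progressively measurable $\mathcal P_i(t)$ in Eq. (1). We call $\rho^*$ *controllable on $[0,T]$* if some sequence of centrally controlled swarms satisfies $\sup_{t\le T}\mathbb E\,W_1(\rho^N_t,\rho^*_t)\to0$. Every learning protocol, with any reward, is a particular controller.

For a smooth function $u$ on $\mathbb T$, define

$$H_m(x,\xi)=\max_{p}V(p,x,t,m)\cdot\xi,\qquad
\Gamma_t(u,m)=\int\Big[u\,\partial_t\rho^*-\rho^*\big(D\Delta u+H_m(x,\nabla u)\big)\Big]dx.\tag{4}$$

The condition

$$\Gamma_t(u,\rho^*_t)\le0\quad\text{for all smooth }u\text{ and all }t\le T\tag{5}$$

says that the target never requires an observable to grow faster than the best policies allow. It holds if $\partial_t\rho^*=D\Delta\rho^*-\nabla\cdot(\rho^*v^*)$ for some field $v^*$ lying pointwise in the convex hull of the available velocities.

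When (5) holds, let $\kappa\ge0$ be the smallest constant such that, for all $u$, $m$ and $t\le T$,

$$\Gamma_t(u,m)\le\kappa\,W_1(m,\rho^*_t)\int\rho^*|\nabla u|\,dx.\tag{6}$$

By (A1), $\kappa$ is at most the Lipschitz constant of $V$ in $m$, so $\kappa\le A$. It measures the part of the interactions that the policies cannot compensate.

*A universal reward* – Fix a smooth even probability density $\eta$ on $\mathbb R^d$ that is positive exactly on the open unit ball, and put $\eta_\varepsilon=\varepsilon^{-d}\eta(\cdot/\varepsilon)$. We choose

$$z=\frac{\eta_\varepsilon*\rho^N_t}{\eta_\varepsilon*\rho^*_t},\qquad
\xi=-\eta_\varepsilon*\nabla z,\qquad
G_i=\frac{V_i\cdot\xi(X_i)}{\rho^*_t(X_i)}.\tag{7}$$

The field $z$ compares the number of nearby agents with the number prescribed by the target. An agent is rewarded for moving down the gradient of this relative crowding. It needs only its own velocity, together with its neighbors and the target number density within distance $2\varepsilon$.

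To motivate Eq. (7), let $\rho$ and $\rho^*$ solve Fokker–Planck equations with diffusion coefficient $D$ and drifts $v$ and $v^*$. With $z=\rho/\rho^*$, integration by parts gives

$$\frac12\frac{d}{dt}\int\rho^*(z-1)^2=-D\int\rho^*|\nabla z|^2+\int\rho\,(v-v^*)\cdot\nabla z.\tag{8}$$

If $v$ minimizes $v\cdot\nabla z$ among the available velocities, the last term is nonpositive for every $v^*$ in their convex hull. The agents therefore never need to identify a feasible current. What must be shown is that random pairwise copying performs this minimization, although agents move and become correlated.

We use parameters satisfying

$$\begin{gathered}s=\varepsilon^{d+5},\qquad r=s^{k+8},\qquad N\ge r^{-(d+1)(d+2)},\\
\Lambda\ge r^{-2d-5},\qquad\lambda_{\rm mut}=s^3\Lambda,\qquad\Lambda\tau_{\mathcal M}\le r^{2d+2}.\end{gathered}\tag{9}$$

Memory is thus faster than teaching, which is faster than mutation. We have not tried to optimize the exponents.

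**Theorem 1.** *Assume* (A1)–(A3) *and let $0<T<\infty$. The following are equivalent.*

1. *The target is controllable on $[0,T]$.*
2. *Condition (5) holds.*
3. *With the reward (7), any parameters obeying (9), and $\rho_0=\rho^*_0$, the learning swarm satisfies $\sup_{t\le T}\mathbb E\,W_1(\rho^N_t,\rho^*_t)\to0$ as $\varepsilon\to0$.*

*More precisely, suppose that (5) and (9) hold and that $\varepsilon\le\varepsilon_0$. Then, for any $\rho_0\le A$ and all $t\le T$,*

$$\mathbb E\,W_1(\rho^N_t,\rho^*_t)^2\le Ce^{-\gamma t}\|\rho_0-\rho^*_0\|_2^2+C\varepsilon^2\Big(1+\int_0^te^{-\gamma t'}dt'\Big),\qquad
\gamma=\frac{2\pi^2D}{A^2}-\frac{2d\kappa^2}{D}.\tag{10}$$

*The constants $C$ and $\varepsilon_0>0$ depend only on $A,D,d,k,\eta,K$ and $\min(\alpha_T,1)$.*

All proofs are given in the End Matter. This one uses no kinetic limit, no factorization of correlations and no closure.

The constants do not depend on $T$. If (5) holds at all times and $\kappa<\pi D/(A\sqrt d)$, then $\gamma>0$. The swarm then forgets its initial density exponentially fast, and its mean error remains $O(\varepsilon)$ at all later times. For non-interacting agents this applies to every target that is controllable at all times.

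*Steered active particles* – As an example, let $x=(x_1,x_2,\vartheta)$ and

$$V=\big(v_0\cos2\pi\vartheta,\ v_0\sin2\pi\vartheta,\ p+\Omega(x,m)\big)+V_{\rm flow}(x),\qquad|p|\le p_{\max}.$$

The policy is a turning rate, $V_{\rm flow}$ is an unknown flow, and $\Omega$ is an unknown alignment torque with $|\Omega|\le\Omega_0<p_{\max}$. The available velocities form only a segment in a three-dimensional space.

Consider a target obeying (A3) that a controller could impose, in the absence of $\Omega$, with turning rates up to $p_{\max}-\Omega_0$. For every $m$, the velocities used by that controller remain available, so $\kappa=0$. The interacting swarm therefore learns the target and maintains it, even if the torque is much stronger than the noise.

*Role of the density feedback* – Two further facts clarify Eq. (7).

First, sensing the neighbors cannot simply be omitted. Let $d=1$ and $G_i=g_0(V_i,X_i)$, where $g_0$ is a fixed bounded Lipschitz function that is not independent of its first argument. Then there are non-interacting agents with two policies for which the uniform density is controllable but is not learned in the regime (9).

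Second, a failure to learn is informative. Let $V=V(p,x)$ and let the target be static, without assuming (5). Denote by a bar the expectation averaged over $[0,T]$, with $T\ge1$, and put $u=-\frac12\eta_\varepsilon*z^2$. In the regime (9),

$$\Gamma(\bar u)\ge\frac{3\pi^2D}{A^2}\,\overline{\int(\eta_\varepsilon*\rho^*)(z-1)^2}-C\big(\varepsilon^2+T^{-1}\big).\tag{11}$$

If a sufficiently large error persists, the swarm's own crowding field thus violates (5), and proves that no controller can produce the target.

*H-theorem for the kinetic equation* – Theorem 1 requires fast teaching. To treat arbitrary rates, we take as our model the local kinetic equation of Ref. [3], with the memory slaved to the policy and the hyperbolic tangent left unexpanded. The density $\varphi(p,x,t)$ has total mass one, its marginal is $\rho=\int\varphi\,dp$, and

$$\begin{aligned}\partial_t\varphi&=D\Delta\varphi-\nabla\cdot(V\varphi)+D_{\rm mut}\Delta_p\varphi+S\varphi,\\
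S(p)&=2\Lambda\int\tanh\big[\alpha_T(\mathcal R(p)-\mathcal R(q))\big]\varphi(q)\,dq.\end{aligned}\tag{12}$$

Here $V=V(p,x,t,\rho_t)$, and $\mathcal R=-V\cdot\nabla z/\rho^*$ with $z=\rho/\rho^*$ is the local form of Eq. (7). The policy space is a flat torus, or a finite set with $D_{\rm mut}=0$.

We compare the swarm with a *reference*. This is a smooth positive density $\varphi^*$ with marginal $\rho^*$, whose policies are steered by a central controller through a smooth drift $U$:

$$\partial_t\varphi^*=D\Delta\varphi^*-\nabla\cdot(V^*\varphi^*)+D_{\rm mut}\Delta_p\varphi^*-\nabla_p\cdot(U\varphi^*),\qquad V^*=V(p,x,t,\rho^*_t).\tag{13}$$

Its steering cost is $\mathcal C(t)=(4D_{\rm mut})^{-1}\iint|U|^2\varphi^*$. If $D_{\rm mut}=0$, we require $U=0$ and set $\mathcal C=0$. For finite $\Pi$, some components of $\varphi^*$ may vanish identically. Put $\beta=2\Lambda\alpha_T$ and

$$\mathcal E=\int\rho^*(z-1)^2,\qquad I=\int\rho^*|\nabla z|^2,\qquad
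\mathcal H=\frac\beta2\,\mathcal E+\iint\varphi^*\ln\frac{\varphi^*}{\varphi}.$$

**Theorem 2.** *Assume* (A1), (A3) *and $\rho_0\le A$, and let $L$ be the Lipschitz constant of $V$ in $m$. There is $\alpha_0=\alpha_0(A,D,d)>0$ such that, for $0<\alpha_T\le\alpha_0$ and every $\Lambda>0$, every positive classical solution of (12) and every reference satisfy*

$$\frac{d\mathcal H}{dt}\le\mathcal C-\frac{\beta D}{2}\,I+(1+\beta)\frac{dL^2}{D}\,\mathcal E.\tag{14}$$

For non-interacting agents, Eq. (14) bounds the long-time average of $\mathcal E$ by $A^2/(2\pi^2D\beta)$ times the average steering cost of any reference. When no steering is needed, $\mathcal H$ is nonincreasing, and the swarm learns a static target exactly.

**Corollary.** *Let $\Pi$ be finite, $D_{\rm mut}=0$, and $V=V(p,x)$ smooth. Let $\pi_p$ be the stationary density of an agent that keeps policy $p$. Suppose that $\rho^*=\sum_pw_p\pi_p$ for some unknown probability vector $w$. Start from $\varphi=\rho_0/|\Pi|$, with $\rho_0$ smooth and positive. Under the assumptions of Theorem 2, for every $\Lambda>0$,*

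$$\int_0^\infty\mathcal E\,dt\le\frac{A^2}{2\pi^2D}\left[\frac{\mathcal E(0)}2+\frac1\beta\Big(\ln|\Pi|+\int\rho^*\ln\frac{\rho^*}{\rho_0}\Big)\right].\tag{15}$$

*Moreover, $\varphi(p,\cdot,t)\to w^\infty_p\pi_p$ in $L^1$, where $\sum_pw_p^\infty\pi_p=\rho^*$.*

The bound on the total error grows only logarithmically with the number of policies. The limiting division of labor maintains the pattern even if teaching is switched off.

*Conclusion and outlook* – For the models considered here, local imitation and central control achieve the same regular density patterns on finite time intervals. Condition (5) characterizes these patterns, and the reward (7) produces all of them without a model of the physics.

Several questions remain open. The exponents in (9) are far too large to serve as design values. Our bound is not uniform in time for strong interactions that the policies cannot compensate. We have also not treated hard-core collisions, forces that depend directly on the policies of other agents, or agents that can measure only their noisy displacement.

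## End Matter

Throughout, $C$ denotes constants with the dependence stated in Theorem 1, and $\varepsilon$ is sufficiently small. We write $\mathcal LY$ for the drift of a process $Y$, so that $Y_t-\int_0^t\mathcal LY$ is a martingale. For fixed parameters, all processes to which we apply this notation are bounded and have bounded drift. We set

$$\delta=\varepsilon^2,\qquad B=\varepsilon^{-d-3},\qquad\text{so that}\quad\delta/B=s.$$

Lemmas 1–3 assume (A1)–(A3) and (9), but not (5).

*Density bound* – Diffusion prevents clumping, whatever policies the agents use.

**Lemma 1.** *The density $F_t=\eta_r*\rho^N_t$ satisfies, for all $t\ge0$,*

$$\mathbb E\|F_t\|_2^2\le C,\qquad\int_t^{t+1}\mathbb E\|\nabla F_{t'}\|_2^2\,dt'\le C.$$

*Proof.* We have $\mathcal LF=D\Delta F-\nabla\cdot J$, where $J=N^{-1}\sum_iV_i\,\eta_r(\cdot-X_i)$ obeys $|J|\le AF$. Itô's formula gives

$$\mathcal L\|F\|_2^2\le-2D\|\nabla F\|_2^2+2A\|F\|_2\|\nabla F\|_2+\frac{C}{Nr^{d+2}}.$$

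The Fourier coefficients of $F$ have modulus at most one. Hence $\|F\|_2^2\le C_a+a\|\nabla F\|_2^2$ for every $a>0$. Combining this with Young's inequality and (9), we obtain

$$\frac d{dt}\mathbb E\|F\|_2^2+\mathbb E\|F\|_2^2+D\,\mathbb E\|\nabla F\|_2^2\le C.$$

By independence, $\mathbb E\|F_0\|_2^2\le A+C/(Nr^d)\le C$. Both bounds follow. ∎

*Imitation finds the locally best policy* – The next lemma applies to any processed information.

**Lemma 2.** *Let $G_i=g(\mathcal P_i,X_i,t,\rho^N_t)$, where $|g|\le B$ and $g$ is $B$-Lipschitz in each argument. Define*

$$\mathrm{Reg}(t)=\frac1N\sum_i\Big[\max_pg(p,X_i,t,\rho^N_t)-G_i\Big].$$

*Then $\int_t^{t+1}\mathbb E\,\mathrm{Reg}\le C\varepsilon^2$ for all $t\ge0$.*

*Proof.* Put $h=r^{2d+4}$ and $\lambda=N\lambda_T=\Lambda r^{-d}$. By (9), $\Lambda h\ge1/r$ and $\lambda\tau_{\mathcal M}\le r^{d+2}$. Each agent is updated at rate at most $3\lambda$. Fix a window $[t_0,t_0+h]$, and let $\langle\cdot\rangle$ denote the expectation averaged over it. It suffices to prove $\langle\mathrm{Reg}\rangle\le C\delta$. In this proof a bar denotes the average over agents.

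*Step 1: freezing the geometry.* Divide $\mathbb T$ into cubes of side $\ell=1/\lceil r^{-d-2}\rceil$ with centers $x_a$. Let $a(i)$ be the cube containing $X_i(t_0)$. This assignment stays fixed during the window. Cube $a$ is assigned $n_a=Nw_a$ agents, and empty cubes are discarded. Define

$$g_a(p)=g(p,x_a,t_0,\rho^N_{t_0}),\qquad K_{aa'}=K\Big(\frac{x_a-x_{a'}}r\Big),\qquad Q=\sum_{a,a'}w_aw_{a'}K_{aa'},$$

and the errors

$$d_i=|X_i-x_{a(i)}|,\qquad\omega_i=\max_p|g(p,X_i,t,\rho^N_t)-g_{a(i)}(p)|,\qquad e_i=|\mathcal M_i-g_{a(i)}(\mathcal P_i)|.$$

We claim that

$$\langle\bar d\rangle\le Cr^{d+2},\qquad\langle\bar\omega\rangle+\langle\bar e\rangle\le CBr^{d+2},\qquad\langle Q\rangle\le Cr^d.\tag{16}$$

The mean displacement of an agent during the window is at most $C\sqrt h=Cr^{d+2}$. The same bound therefore holds for $\mathbb E\,W_1(\rho^N_t,\rho^N_{t_0})$. This proves the bounds on $\bar d$ and $\bar\omega$.

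Between updates, $\tau_{\mathcal M}\dot e_i\le\omega_i-e_i$. Since $|\mathcal M_i|\le B$, we always have $e_i\le2B$, so an update increases $e_i$ by at most $2B$. Thus

$$\langle e_i\rangle\le\langle\omega_i\rangle+2B\tau_{\mathcal M}(h^{-1}+3\lambda)\le CBr^{d+2}.$$

Finally, $K\le C\,\eta*\eta$ and $K$ is Lipschitz. Hence $Q\le Cr^d\|F_{t_0}\|_2^2+C\ell/r$, and Lemma 1 completes the proof of (16).

*Step 2: one teaching event.* Define the shortfall of agent $i$, a measure of its quality, and an indicator of poor performance:

$$q_i=\max g_{a(i)}-g_{a(i)}(\mathcal P_i),\qquad\psi_i=(1-q_i/\delta)_+,\qquad b_i=\mathbf 1\{q_i\ge3\delta\}.$$

Let $\psi_{ij}$ be the value of $\psi_i$ after $i$ copies $j$, and let $T_{ij}=\tanh[\alpha_T(\mathcal M_j-\mathcal M_i)]$.

Suppose that $K_{a(i)a(j)}>0$. Then $|g_{a(i)}-g_{a(j)}|\le Br$, so

$$|\psi_{ij}-\psi_j|\le2r/s,\qquad|(\mathcal M_j-\mathcal M_i)-(q_i-q_j)|\le e_{ij}:=e_i+e_j+Br.\tag{17}$$

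With $c_0=\frac12\min(\alpha_T,1)$, we deduce

$$T_{ij}(\psi_j-\psi_i)\ge c_0\delta\,\psi_ib_j-2e_{ij}/\delta.\tag{18}$$

There are three cases.

- If $e_{ij}\ge\delta$, the right side is below $-1$.
- If $e_{ij}<\delta$ and $\psi_ib_j>0$, then $\psi_j=0$ and $\mathcal M_i-\mathcal M_j\ge\delta$. The left side is at least $\psi_i\tanh(\alpha_T\delta)\ge c_0\delta\psi_i$.
- If $\psi_ib_j=0$, the left side can be negative only when $\mathcal M_j-\mathcal M_i$ and $q_i-q_j$ have opposite signs. Then $|q_i-q_j|\le e_{ij}$, so $|\psi_j-\psi_i|\le e_{ij}/\delta$.

A mutation that lands within distance $s/2$ of a maximizer of $g_{a(i)}$ gives $\psi_i\ge1/2$. By (A2), the mean of $\psi_i$ after a mutation is therefore at least $(s/2)^k/(2A)\ge s^{k+1}$.

*Step 3: a logarithmic functional.* Let $y_a$ be the mean of $\psi_i$ over the agents assigned to cube $a$. Put

$$\theta=s^{k+4},\qquad\Psi=\sum_aw_a\ln(y_a+\theta).$$

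When $\psi_i$ jumps to $\psi'$, Taylor's formula shows that $\Psi$ changes by at least

$$\frac{\psi'-\psi_i}{N(y_{a(i)}+\theta)}-\frac1{2Nn_{a(i)}\theta^2}.$$

We sum over all jumps and use $\lambda_{\rm mut}s^{k+1}=\Lambda\theta$. This gives

$$\mathcal L\Psi\ge\frac\lambda{N^2}\sum_{i,j}K\Big(\frac{X_i-X_j}r\Big)(1+T_{ij})\frac{\psi_{ij}-\psi_i}{y_{a(i)}+\theta}+\Lambda\sum_a\frac{w_a\theta}{y_a+\theta}-\Lambda s^3-\frac{2\lambda}{N\theta^2\ell^d}.$$

In the double sum, replace the kernel by $K_{a(i)a(j)}$, at a cost of at most $C\lambda\bar d/(\theta r)$. Then replace $\psi_{ij}$ by $\psi_j$, at a cost of at most $4\lambda rQ/(s\theta)$ by (17).

The part of the resulting sum without $T_{ij}$ describes unbiased copying. By symmetry of $K$ it is nonnegative:

$$\lambda\sum_{a,a'}w_aw_{a'}K_{aa'}\frac{y_{a'}-y_a}{y_a+\theta}
=\frac\lambda2\sum_{a,a'}w_aw_{a'}K_{aa'}\frac{(y_a-y_{a'})^2}{(y_a+\theta)(y_{a'}+\theta)}\ge0.$$

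To the part with $T_{ij}$ we apply (18). Let $b^{(a)}=(Nr^d)^{-1}\sum_jK_{a\,a(j)}b_j$ be the local density of poorly performing agents. We obtain

$$\frac{\mathcal L\Psi}\Lambda\ge\sum_aw_a\frac{c_0\delta\,b^{(a)}y_a+\theta}{y_a+\theta}-s^3-\frac C\theta\left[\frac{\bar d}{r^{d+1}}+\frac rs\frac Q{r^d}+\frac{\bar e}{\delta r^d}+\frac1{N\theta\ell^dr^d}\right].\tag{19}$$

The fraction in the first sum is a convex combination of $c_0\delta b^{(a)}$ and $1$. That sum is therefore at least $c_0\delta Z$, where

$$Z=\sum_aw_a\min(b^{(a)},1).$$

By (9) and (16), the four terms in brackets have averages at most $Cr$, $Cr/s$, $Cr^2/s$ and $Cr^2/\theta$. Their total contribution to (19) is at most $Cr/(s\theta)=Cs^3$.

The range of $\Psi$ has length at most $\ln(1+1/\theta)\le1/\theta$. Hence $\langle\mathcal L\Psi\rangle/\Lambda\le1/(\theta\Lambda h)\le s^4$. Since $\delta\ge s$, averaging (19) yields $\langle Z\rangle\le Cs^2$.

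*Step 4: counting poorly performing agents.* Partition $\mathbb T$ into at most $Cr^{-d}$ boxes of diameter at most $r/2$, and assign agent $i$ to the box containing $x_{a(i)}$.

Boxes holding at most $sNr^d$ agents with $b_i=1$ contribute at most $Cs$ to $\bar b$. Every agent in any other box has $b^{(a(i))}\ge s$, because $K=1$ on the ball of radius $1/2$. Those boxes contribute at most $Z/s$. Hence $\langle\bar b\rangle\le Cs$.

Finally, $\mathrm{Reg}\le3\delta+2B\bar b+2\bar\omega$. Since $Bs=\delta$, its average is at most $C\delta$. ∎

*Balance of the density error* – We now use the reward (7). Write $f=\eta_\varepsilon*\rho^N$ and $f^*=\eta_\varepsilon*\rho^*$, so that $z=f/f^*$. Set

$$\mathcal E=\int f^*(z-1)^2=\int\frac{f^2}{f^*}-1,\qquad I=\int f^*|\nabla z|^2,\qquad u=-\tfrac12\,\eta_\varepsilon*z^2.$$

**Lemma 3.** *There is a process $Y\ge0$, with $\int_t^{t+1}\mathbb EY\le C\varepsilon^2$ for all $t$, such that*

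$$\tfrac12\mathcal L\mathcal E\le-\tfrac34DI+\Gamma_t(u,\rho^N_t)+Y.\tag{20}$$

*Proof.* Regard $z$ as a function of $(t,m)$ with values in $L^1$. It is bounded by $A$, $C$-Lipschitz in $t$, and $C/\varepsilon$-Lipschitz in $m$. Since $\xi=-(\nabla\eta_\varepsilon)*z$, the functions $V\cdot\xi$ and $V\cdot\xi/\rho^*$ are bounded and Lipschitz with constant $C\varepsilon^{-d-2}\le B$. In particular, Lemma 2 applies.

Itô's formula gives

$$\tfrac12\mathcal L\mathcal E\le D\int z\Delta f-\frac1N\sum_iV_i\cdot\xi(X_i)-\frac12\int z^2\partial_tf^*+\frac C{N\varepsilon^{d+2}}.$$

The last term is at most $C\varepsilon^2$, and the third equals $\int u\,\partial_t\rho^*$. For the first,

$$\int z\Delta f=\int f^*z\Delta z=-\int\rho^*\Delta u-I.$$

For the second, write $H=H_{\rho^N_t}$ and $\zeta=F/\rho^*$. The function $x\mapsto H(x,\xi(x))$ is $B$-Lipschitz, and $H$ is positively homogeneous in its second argument. Therefore

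$$\frac1N\sum_iV_i\cdot\xi(X_i)\ge\int H(x,\xi)\,d\rho^N-A\,\mathrm{Reg}\ge\int\rho^*H(x,\zeta\xi)-Br-A\,\mathrm{Reg}.$$

Now $H$ is $A$-Lipschitz in its second argument, and $Br\le\varepsilon^2$. Collecting terms,

$$\tfrac12\mathcal L\mathcal E\le-DI+\Gamma_t(u,\rho^N_t)+A\int\rho^*|\nabla u-\zeta\xi|+A\,\mathrm{Reg}+C\varepsilon^2.\tag{21}$$

To bound the remaining integral, note that

$$(\nabla u-\zeta\xi)(y)=\int\eta_\varepsilon(x-y)\big(\zeta(y)-z(x)\big)\nabla z(x)\,dx.$$

By the Cauchy–Schwarz inequality, $\int\rho^*|\nabla u-\zeta\xi|\le\sqrt{I\Sigma}$, where

$$\Sigma=\iint\eta_\varepsilon(x-y)\rho^*(y)\,|\zeta(y)-z(x)|^2\,dx\,dy.$$

For fixed $x$, the mean of $\zeta(y)$ under the probability density $\eta_\varepsilon(x-y)\rho^*(y)/f^*(x)$ is $\tilde z(x)=(\eta_r*f)(x)/f^*(x)$. It satisfies $|\tilde z-z|\le Cr\varepsilon^{-d-1}\le C\varepsilon$. The variance of $\zeta(y)$ is at most its mean square distance from $\zeta(x)$. Hence

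$$\Sigma\le A\iint\eta_\varepsilon(x-y)|\zeta(y)-\zeta(x)|^2+C\varepsilon^2\le A\varepsilon^2\|\nabla\zeta\|_2^2+C\varepsilon^2\le C\varepsilon^2\|F\|_{H^1}^2,$$

where we used (A3) and $\|F\|_2\ge1$.

Since $A\sqrt{I\Sigma}\le DI/4+C\Sigma$, Eq. (21) gives (20) with $Y=A\,\mathrm{Reg}+C\varepsilon^2\|F\|_{H^1}^2$. Lemmas 1 and 2 bound its integral. ∎

*Proof of Theorem 1* – Statement 3 implies statement 1, because learning is a particular control.

Assume statement 1. For any controller, any smooth $u$, and $t_1<t_2\le T$, Itô's formula gives

$$\mathbb E\int u\,d(\rho^N_{t_2}-\rho^N_{t_1})\le\int_{t_1}^{t_2}\mathbb E\int\big(D\Delta u+H_{\rho^N_t}(x,\nabla u)\big)\,d\rho^N_t\,dt.$$

By (A1), the inner integral is a $W_1$-Lipschitz function of $\rho^N_t$. In the limit we may thus replace $\rho^N$ by $\rho^*$. Dividing by $t_2-t_1$ and shrinking the interval gives (5).

Now assume (5). We prove (10), which implies statement 3. The Poincaré inequality on $\mathbb T$ and the bounds $1/A\le f^*\le A$ give

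$$\mathcal E=\min_c\int f^*(z-c)^2\le\frac{A^2}{4\pi^2}\,I.\tag{22}$$

The torus has diameter $\sqrt d/2$, and $\|f-f^*\|_1\le\min(2,\sqrt{\mathcal E})$. For $\varepsilon\le1/8$ it follows that

$$W_1(\rho^N,\rho^*)\le2\varepsilon+\frac{\sqrt d}4\min(2,\sqrt{\mathcal E}),\qquad
W_1(\rho^N,\rho^*)\sqrt{1+\mathcal E}\le2\varepsilon+\sqrt{d\mathcal E}.\tag{23}$$

For the function $u$ of Lemma 3, we have $\int\rho^*|\nabla u|\le\int f^*z|\nabla z|\le\sqrt{(1+\mathcal E)I}$. Eqs. (6) and (23) then yield

$$\Gamma_t(u,\rho^N_t)\le\kappa\big(2\varepsilon+\sqrt{d\mathcal E}\big)\sqrt I\le\frac D2I+\frac{d\kappa^2}D\mathcal E+C\varepsilon^2.$$

Inserting this into (20) and using (22), we find

$$\frac d{dt}\mathbb E\,\mathcal E\le-\gamma\,\mathbb E\,\mathcal E+2\,\mathbb EY+C\varepsilon^2.$$

By independence, $\mathbb E\,\mathcal E(0)\le A\|\rho_0-\rho^*_0\|_2^2+C/(N\varepsilon^d)$, and the last term is at most $C\varepsilon^2$. We apply Gronwall's lemma, split the integral of $\mathbb EY$ into unit intervals, and use $|\gamma|\le C$. This bounds $\mathbb E\,\mathcal E(t)$ by the right side of (10). The first inequality in (23) completes the proof. ∎

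*Proof of the two facts on density feedback* – For the first, choose $v_1,v_2,x_0$ with $g_0(v_1,x_0)>g_0(v_2,x_0)$. Take two policies, with $\nu$ uniform and velocities

$$V(1,x)=v_1+a\sin2\pi(x-x_0),\qquad V(2,x)=v_2.$$

For small $a>0$, the constant $(v_1+v_2)/2$ lies between these velocities everywhere. The uniform density therefore satisfies (5) and is controllable. Moreover, on an interval around $x_0$, policy 1 has the larger value of $g_0$ by a fixed margin.

Choose a smooth $u$ supported in that interval with $\int V(1,x)u'(x)\,dx\ne0$. If the uniform density were learned on $[0,T]$, Itô's formula would give

$$\int_0^T\mathbb E\,\frac1N\sum_iV_i\,u'(X_i)\,dt\to0.$$

By Lemma 2, the expected time-averaged fraction of agents that use policy 2 in the interval tends to zero. The same expression would thus converge to $T\int V(1,x)u'(x)\,dx\neq0$, a contradiction.

For the second fact, take the expectation of (20), average over $[0,T]$, and use (22) and $\mathbb E\,\mathcal E(0)\le C$. This bounds $\overline{\Gamma(u)}$ from below by the right side of (11). Here $\Gamma$ is independent of $t$ and $m$ and is concave in $u$, so $\Gamma(\bar u)\ge\overline{\Gamma(u)}$. ∎

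*Proof of Theorem 2* – We return to the unsmoothed $z$, $\mathcal E$ and $I$ of the main text. For them, (22) and (23) hold with $\varepsilon=0$.

By antisymmetry, $\int S\varphi\,dp=0$. Hence $\partial_t\rho=D\Delta\rho-\nabla\cdot j$, where $j=\int V\varphi\,dp$ obeys $|j|\le A\rho$. For $t'<t$, Duhamel's formula gives

$$\|\rho_t\|_\infty\le\|e^{(t-t')D\Delta}\rho_{t'}\|_\infty+C_1\sqrt{t-t'}\,\sup_{[0,t]}\|\rho\|_\infty,\qquad C_1=C_1(A,D,d).$$

Choose $t_1$ with $C_1\sqrt{t_1}=1/2$, and take $t'=\max(0,t-t_1)$. The first term is at most the larger of $A$ and the maximum of the heat kernel at time $t_1$. Thus $\rho\le\rho_{\max}(A,D,d)$ at all times. We set

$$\alpha_0=\frac{D}{8A^4\rho_{\max}}.$$

Let $\Phi=\ln(\varphi^*/\varphi)$ and $\omega=L\,W_1(\rho,\rho^*)$, so that $|V^*-V|\le\omega$. Using (12) and (13) and integrating by parts,

$$\begin{aligned}\frac d{dt}\iint\varphi^*\Phi&=\iint\varphi^*\Big[(V^*-V)\cdot\nabla\Phi-D|\nabla\Phi|^2+U\cdot\nabla_p\Phi-D_{\rm mut}|\nabla_p\Phi|^2-S\Big]\\
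&\le\frac{\omega^2}{4D}+\mathcal C-\iint\varphi^*S.\end{aligned}\tag{24}$$

We have $|\tanh y-y|\le y^2/2$ and $|\mathcal R(p)-\mathcal R(q)|\le2A|\nabla z|/\rho^*$. At each $x$, therefore,

$$\begin{aligned}\frac1\beta\int\varphi^*S\,dp&\ge\iint\varphi^*(p)\varphi(q)\big[\mathcal R(p)-\mathcal R(q)\big]dp\,dq-2\alpha_TA^2z|\nabla z|^2\\
&\ge\Big(j-z\int V\varphi^*dp\Big)\cdot\nabla z-\frac D4\rho^*|\nabla z|^2,\end{aligned}$$

where the second line uses $\alpha_T\le\alpha_0$.

With $j^*=\int V^*\varphi^*dp$, Eq. (8) reads $\int(j-zj^*)\cdot\nabla z=\frac12\dot{\mathcal E}+DI$. Integrating the previous inequality over $x$ thus gives

$$\frac1\beta\iint\varphi^*S\ge\frac12\dot{\mathcal E}+\frac{3D}4I-\omega\int\rho^*z|\nabla z|.\tag{25}$$

By (23), $\omega^2\le dL^2\mathcal E$ and

$$\omega\int\rho^*z|\nabla z|\le L\sqrt{d\,\mathcal EI}\le\frac D4I+\frac{dL^2}D\mathcal E.$$

Substituting (25) into (24) yields (14). ∎

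*Proof of the Corollary* – In this setting, Eq. (12) is a semilinear parabolic system with smooth coefficients and $|S|\le2\Lambda\rho_{\max}$. It therefore has a global positive classical solution.

The density $\varphi^*=w_p\pi_p$ is a reference, with $\mathcal C=0$ and $L=0$. Since $\varphi^*\le\rho^*$, its initial relative entropy is at most $\ln|\Pi|+\int\rho^*\ln(\rho^*/\rho_0)$. Integrating (14), and using $\mathcal H\ge0$ and (22), gives (15). It also gives $\int_0^\infty I\,dt<\infty$.

The source $S\varphi$ is bounded, and it is at most a constant times $|\nabla z|$ in modulus. For fixed $T$, it therefore tends to zero in $L^2([t-T,t]\times\mathbb T)$ as $t\to\infty$.

Let $\mathcal T_p(t)$ be the Fokker–Planck semigroup of policy $p$. It is uniformly bounded on $L^\infty$, because it preserves positivity and fixes $\pi_p>0$. Its kernel is bounded for times away from zero, and converges uniformly to $\pi_p$ by Doeblin's theorem. Write

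$$\varphi_p(t)=\mathcal T_p(T)\varphi_p(t-T)+\int_0^T\mathcal T_p(t')\,(S\varphi)_p(t-t')\,dt'.$$

The integral tends to zero uniformly as $t\to\infty$: use the $L^\infty$ bound for small $t'$, and the $L^2$ convergence for the rest. Letting $T\to\infty$ afterwards shows that

$$\|\varphi_p(t)-w_p(t)\pi_p\|_\infty\to0,\qquad w_p(t)=\int\varphi_p(t)\,dx.$$

By (15) and compactness, there are times $t_n\to\infty$ with $\mathcal E(t_n)\to0$ and $w(t_n)\to w^\infty$. Then $\sum_pw_p^\infty\pi_p=\rho^*$, so $w^\infty_p\pi_p$ is itself a reference. Its functional $\mathcal H$ tends to zero along $t_n$, by uniform convergence. It is nonincreasing by (14), so it tends to zero as $t\to\infty$. Pinsker's inequality gives the convergence in $L^1$. ∎
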